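# On the sign of the bias of bootstrap penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Bootstrap penalties for classification are meant to mimic the largest gap between the true and the empirical error over a model. In the simulations of Fromont (2007), Efron's penalty lies below this ideal penalty and a Gamma weighted one lies above it. We ask whether the sign of this bias obeys a law. For models built on a partition, we prove that the Gaussian and the correctly normalized Gamma penalties are biased downwards, for every distribution and every sample size. The same holds for Efron's penalty when no cell has probability above $1/2$. The main step is a Marcinkiewicz–Zygmund inequality with the Gaussian constant: any i.i.d. real variables with sample standard deviation $\hat\sigma_n$ satisfy $\mathbb E|U_1+\dots+U_n-a|\ge C_n\mathbb E\hat\sigma_n$, where $C_n\sim\sqrt{2n/\pi}$. For even $n$, the constant $C_n$ is the mean absolute value of the simple random walk, and it is optimal up to a factor $1+O(n^{-2})$.

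**Keywords** Model selection · Classification · Bootstrap penalty · Mean absolute deviation · Marcinkiewicz–Zygmund inequality

## 1 Introduction

Let $\xi=(X_1,Y_1),\dots,(X_n,Y_n)$, with $n\ge2$, be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\{0,1\}$. A classifier $t$ has error $L(t)=\mathbb P[t(X_1)\ne Y_1]$ and empirical error $\gamma_n(t)=n^{-1}\sum_i\mathbb I_{t(X_i)\ne Y_i}$. To choose between several models $S$, global penalization adds to the smallest empirical error in each model an estimate of
$$\mathrm{pen}_{id}(S)=\sup_{t\in S}\,\big(L(t)-\gamma_n(t)\big).$$
Koltchinskii (2001) and Bartlett et al. (2002) use multiples of
$$\mathrm{pen}_Z(S)=\mathbb E\Big[\sup_{t\in S}\frac1n\sum_{i=1}^nZ_i\mathbb I_{t(X_i)\ne Y_i}\,\Big|\,\xi\Big]$$
with Rademacher weights $Z_i$. Fromont (2007) takes $Z_i=1-W_i$, where $W$ is a vector of exchangeable bootstrap weights, and proves that
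$$\mathbb E[\mathrm{pen}_Z(S)]\ge\mathbb E[(W_1-1)_+]\;\mathbb E[\mathrm{pen}_{id}(S)].\tag{1}$$
She then compares three penalties with $\mathrm{pen}_{id}$ on piecewise constant classifiers. The Rademacher and Efron penalties come out too small, and a penalty with Gamma(4) weights comes out too large. She uses these signs to explain the performance of the selected classifiers. Our question is whether they reflect her particular distributions or a general inequality.

The known comparisons do not settle this. Arlot (2007) observes that (1) is tight in general. Bounds in the other direction are given by Han and Wellner (2019) and Maillard and Saumard (2026), but they go through symmetrization and lose constant factors. The limit theorems of Giné and Zinn (1990) and Præstgaard and Wellner (1993), and the recent Gaussian and bootstrap approximations of Chernozhukov et al. (2026) and Lopes and Masini (2026), control the size of the bootstrap error and not its sign.

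Signs are known for quadratic quantities. The bootstrap variance of a mean is too small by the factor $(n-1)/n$ (see Hesterberg, 2015), and Arlot (2009) computes resampling penalties for least squares histograms. The classification penalty of a histogram, however, is a sum of first absolute moments. These depend on skewness, kurtosis and lattice effects at order $1/n$, which is also the order of the bias.

We therefore need a lower bound for $\mathbb E|\sum_i(U_i-\mathbb EU_i)|$ in terms of $\mathbb E(\sum_i(U_i-\bar U)^2)^{1/2}$. This is an inequality of the type of Marcinkiewicz and Zygmund (1937). Symmetrization and the optimal Khintchine inequality (Szarek, 1976; Haagerup, 1981) give the constant $2^{-3/2}$, or $2^{-1/2}$ for symmetric variables. The latter is optimal when the variables are only assumed independent. We show that for identically distributed variables the constant exceeds the Gaussian value $\sqrt{2/\pi}$, with no symmetry and no moment assumption. The closest results we know are the inequality $\mathbb E|U_1+U_2|\ge\mathbb E|U_1-U_2|$ (see Buja et al., 1994) and the sharp bound of Mattner (2003) in terms of $\mathbb E|U_1-\mathbb EU_1|$.

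Section 2 states the results, and Section 3 applies them to Fromont's experiments. Section 4 establishes the inequalities on which they rest. The theorems are proved in Section 5, and Section 6 says what remains open. One lemma is proved in the Appendix.

## 2 Main results

### 2.1 Penalties of partition models

Given a measurable partition $A_1,\dots,A_D$ of $\mathcal X$, the corresponding *partition model* is the set of all classifiers that are constant on each cell. We consider three weight vectors, independent of $\xi$. Each is normalized so that $\mathrm{Var}\,Z_1\to1$ as $n\to\infty$.

- $(\mathcal G)$ $Z_i=g_i-\bar g$, where the $g_i$ are i.i.d. standard Gaussian.
- $(\Gamma_\alpha)$ $Z_i=\sqrt\alpha\,(1-V_i/\bar V)$, where the $V_i$ are i.i.d. Gamma$(\alpha)$ and $\alpha>0$.
- $(\mathcal E)$ $Z_i=1-W_i$, where $W$ is multinomial with parameters $(n,n^{-1},\dots,n^{-1})$.

**Theorem 1.** *Let $n\ge2$, let $P$ be any distribution, and let $S$ be a partition model. In the cases $(\mathcal G)$ and $(\Gamma_\alpha)$,*
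$$\mathbb E[\mathrm{pen}_Z(S)]\le\sqrt{\frac{n-1}{n-1/2}}\;\mathbb E[\mathrm{pen}_{id}(S)].$$
*In the case $(\mathcal E)$, if $\mathbb P[X_1\in A_k]\le1/2$ for every $k$, then*
$$\mathbb E[\mathrm{pen}_Z(S)]\le\Big(1+\frac1{4n}\Big)\sqrt{\frac{n-1}{n-1/2}}\;\mathbb E[\mathrm{pen}_{id}(S)].$$
*Both factors are strictly smaller than $1$.*

*Comments:*

(i) No relation between $D$ and $n$ is assumed. The cells may be so small that no normal approximation holds.

(ii) No factor below $1$ works for all $n$. For fixed $P$ and $S$ with a nonzero ideal penalty, the central limit theorem shows that the ratio of the two expectations tends to $1$.

(iii) Together with (1), the theorem places the ratio for Efron's weights in $[(1-1/n)^n,1)$. The lower end is approached when the labels are constant and the cells become arbitrarily small.

### 2.2 A sharp moment inequality

For real variables $U_1,\dots,U_n$, set $\hat\sigma_n^2=(n-1)^{-1}\sum_i(U_i-\bar U)^2$. Let $g$ be standard Gaussian, and let $\chi_n$ be the norm of a standard Gaussian vector in $\mathbb R^n$.

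**Theorem 2.** *Let $n\ge2$ and let $U_1,\dots,U_n$ be i.i.d. real random variables. For all $a\in\mathbb R$ and $1\le p<2$,*
$$\mathbb E\Big|\sum_{i=1}^nU_i-a\Big|^p\ge\mathbb E|g|^p\;\mathbb E\chi_n^p\;\mathbb E\hat\sigma_n^p .$$
*In particular,*
$$\mathbb E\Big|\sum_{i=1}^nU_i-a\Big|\ge C_n\,\mathbb E\hat\sigma_n,\qquad C_n=\frac{2\,\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)}\ge\sqrt{\frac2\pi\Big(n-\frac12\Big)}.\tag{2}$$

*Comments:*

(i) The normal approximation estimates the mean absolute error of $\bar U$ by $\sqrt{2/\pi}\,(\sum_i(U_i-\bar U)^2)^{1/2}/n$. By (2), this estimate is never biased upwards.

(ii) Let $n$ be even and let the $U_i$ be Rademacher variables. Then $\mathbb E|\sum_iU_i|=C_n$, $\mathbb E\hat\sigma_n^2=1$ and $\mathrm{Var}\,\hat\sigma_n^2=2/(n(n-1))$. Since $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$, we get $\mathbb E\hat\sigma_n\ge1-1/(n(n-1))$. Thus $C_n$ is optimal up to a factor $1+O(n^{-2})$.

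The downward bias is not specific to classification.

**Corollary 1.** *Let $U_1,\dots,U_n$ be i.i.d., integrable and independent of $Z$. Then*
$$\mathbb E\Big|\sum_iZ_iU_i\Big|\le\mathbb E\Big|\sum_i(U_i-\mathbb EU_i)\Big|$$
*in the cases $(\mathcal G)$ and $(\Gamma_\alpha)$. The same holds in the case $(\mathcal E)$ when $U_1$ takes two values.*

By Fubini's theorem, the inequality extends to $L^1$ norms. For $(\mathcal G)$ and $(\Gamma_\alpha)$ it therefore covers Hilbert norms, including kernel mean discrepancies. For all three schemes it covers the total variation error of a discrete empirical distribution and the Wasserstein-1 error of an empirical distribution on the line.

## 3 The intervals problem

### 3.1 Regular case

Fromont's regular models have $D=2,4,8,\dots$ equiprobable cells, so Theorem 1 applies to all of them.

• *Efron's weights.* The underestimation that she observes holds in expectation for every target, noise level and sample size.

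• *Gamma weights.* Her weights are $\sqrt5\,(1-V_i/\bar V)$ with $\alpha=4$, whereas matching the variance calls for the factor $2$. With the factor $2$, this penalty is biased downwards too. Any upward bias is therefore due to the normalization, and the ratio never exceeds $\sqrt5/2$.

• *Rademacher weights.* Here there is no such law. Suppose that $\mathbb P[Y=1|X]=1/2\pm h$, with a constant sign on each cell. The computation in Section 5.2 shows that the penalty is exactly unbiased when $h=0$. When $h\neq0$, the same computation and the central limit theorem show that the ratio tends to $(1-4h^2/D)^{-1/2}>1$.

### 3.2 Other models

Some assumption on the model is needed. Let $X$ be uniform on $N$ points, let $Y=0$, and let $S$ consist of the indicators of singletons. Then $\mathrm{pen}_{id}(S)\le1/N$, while the mean of Efron's penalty tends to $(1-n!/n^n)/n$ as $N\to\infty$. So the conclusion of Theorem 1 can fail for a class of VC dimension one.

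## 4 Auxiliary inequalities

For $1\le p<2$, let $\nu_p(du)=u^{-1-p}du$ on $(0,\infty)$. There is a constant $\kappa_p>0$, with $\kappa_1=2/\pi$, such that every real random variable $T$ satisfies
$$\mathbb E|T|^p=\kappa_p\int\big(1-\mathrm{Re}\,\mathbb Ee^{iuT}\big)\,\nu_p(du).\tag{3}$$

### 4.1 Two inequalities for the sample

The first lemma replaces the cosine by a monotone function. It rests on the cotangent expansion behind Boole's (1857) identity. The use of (3) for sharp Khintchine inequalities is due to Haagerup (1981), and the comparison of distribution functions in that setting is due to Nazarov and Podkorytov (2000).

**Lemma 1.** *Let $\beta(y)=2y^2/(4+y^2)$, and let $\Phi:[0,2]\to\mathbb R$ be continuous, concave and nondecreasing, with $\Phi(0)=0$. For every real random variable $T$ and $1\le p<2$,*
$$\int\Phi\big(\mathbb E[1-\cos uT]\big)\,\nu_p(du)\ge\int\Phi\big(\mathbb E\beta(uT)\big)\,\nu_p(du).$$

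**Proof:** Fix $\theta\in(0,\pi)$. The set $E=\{u>0:1-\cos u>1-\cos\theta\}$ satisfies
$$\nu_1(E)=\sum_{k\ge0}\Big(\frac1{2\pi k+\theta}-\frac1{2\pi(k+1)-\theta}\Big)=\frac12\cot\frac\theta2 .$$
The set $I=\{u>0:\beta(u)>1-\cos\theta\}$ equals $(2\tan(\theta/2),\infty)$, so it has the same $\nu_1$-measure. Now $E\setminus I$ lies to the left of $I\setminus E$, and $u^{1-p}$ is nonincreasing. Hence $\nu_p(E)\ge\nu_p(I)$. Integrating over levels and rescaling, we get, for all $y\in\mathbb R$ and $c\ge0$,
$$\int\min(1-\cos uy,c)\,\nu_p(du)\ge\int\min(\beta(uy),c)\,\nu_p(du).\tag{4}$$

The function $\Phi$ is a positive mixture of the functions $\min(\cdot,c)$, so it suffices to treat one of them. The map $B(u)=\mathbb E\beta(uT)$ is continuous and nondecreasing. If $c<B(\infty)$, choose $u_0$ with $B(u_0)=c$ and put $c(T)=\beta(u_0T)$. Otherwise put $c(T)=2\,\mathbb I_{T\ne0}$. In both cases,
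$$\min\big(\mathbb E[1-\cos uT],c\big)\ge\mathbb E\min\big(1-\cos uT,c(T)\big),$$
while monotonicity gives
$$\mathbb E\min\big(\beta(uT),c(T)\big)=\min(B(u),c).$$
It remains to apply (4) conditionally on $T$. □

The second lemma converts the resulting kernel into a variance. It is proved in the Appendix.

**Lemma 2.** *Let $U,U'$ be independent with law $\mu$. There is a probability measure $Q$, with finite variance $m$ and finite relative entropy $H=\mathbb E_Q\log(dQ/d\mu)$, such that*
$$\mathbb E\,\frac{1-(U-U')^2}{1+(U-U')^2}\le\frac{e^{-2H}}{1+4m}.$$

### 4.2 Two inequalities for the bootstrap

To bound bootstrap sums from above, we move the integral (3) to a curve on which the characteristic function is positive. Such curves are used by Kwaśnicki (2019) for Lévy processes and by Tang (2024) for sections of the simplex. Let $\mathbb H$ be the open upper half-plane.

**Lemma 3.** *Let $M$ be holomorphic on $\mathbb H$ and near $\infty$, with $M(v)=1+Cv^{-2}+O(v^{-3})$ and $C>0$. Assume that $M'$ does not vanish on $\Omega=\{v\in\mathbb H:M(v)\ne0\}$. Let $F$ be the primitive of $M-1$ on $\mathbb H$ that vanishes at $\infty$.*

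*Then there are $t_*\in(0,\infty]$ and a path $v:(0,t_*)\to\Omega$ with $M(v(t))=e^{-t}$ and $v(t)\sim i\sqrt{C/t}$ as $t\to0$. As $t\to t_*$, the path stays bounded and its cluster points lie in $\partial\Omega$. With $y=\mathrm{Im}\,v$,*
$$\mathrm{Im}\,F(v(t))=\int_0^te^{-s}y(s)\,ds-(1-e^{-t})\,y(t).\tag{5}$$

**Proof:** Near $\infty$ we have $\log M(v)=C\psi(1/v)^2$, with $\psi$ holomorphic, $\psi(0)=0$ and $\psi'(0)=1$. Inverting $\psi$ defines the path for small $t$. Continue it as the maximal solution of $v'=-M(v)/M'(v)$ in $\Omega$.

As $t\to t_*$, the path leaves every compact subset of $\Omega$. This follows from maximality if $t_*<\infty$, and from $M(v(t))\to0$ otherwise. The path stays bounded because $M(\infty)=1$. Finally, $\frac d{dt}\mathrm{Im}\,F(v(t))=(e^{-t}-1)y'(t)$, and an integration by parts gives (5). □

When $M$ is bounded near $0$, we also have
$$\mathrm{Im}\,F(0)=\int_0^\infty\big(1-\mathrm{Re}\,M(iy)\big)\,dy.\tag{6}$$

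• *Gamma weights*

**Proposition 1.** *If $x\in\mathbb R^n$ and $\sum_jx_j=0$, then $\mathbb E|\sum_jx_jV_j|\le\sqrt{2\alpha/\pi}\,\|x\|_2$.*

**Proof:** Assume that $x\ne0$. With principal logarithms, put
$$K(v)=\alpha\sum_j\big(\log v-\log(v-x_j)\big),\qquad M=e^K .$$
Then $M(iy)$ is the characteristic function of $\sum_jx_jV_j$ at $-1/y$. By (3) and (6), the expectation to be bounded equals $(2/\pi)\,\mathrm{Im}\,F(0)$.

Since $\sum_jx_j=0$, Taylor's formula gives $|K(v)|\le C/(\mathrm{Im}\,v)^2$ with $C=\alpha\|x\|_2^2/2$. Moreover,
$$K'(v)=-\frac\alpha{v^2}\sum_j\frac{x_j^2}{v-x_j},$$
which does not vanish on $\mathbb H$. So Lemma 3 applies. Along the path, $K=-t$ by continuity, and therefore $y(t)\le\sqrt{C/t}$.

Let $v_*$ be a cluster point as $t\to t_*$. It is real, and it is not one of the nonzero $x_j$, because $|M|\to\infty$ there. Suppose that $v_*\ne0$. Then
$$0=\mathrm{Im}\,K(v_*)=\alpha\pi\big(n\,\mathbb I_{v_*<0}-\#\{j:x_j>v_*\}\big),$$
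so $v_*\notin[\min_jx_j,\max_jx_j]$. But then $K(v_*)=-\alpha\sum_j\log(1-x_j/v_*)>0$ by concavity, which is impossible. Hence $v_*=0$, and (5) gives
$$\mathrm{Im}\,F(0)\le\int_0^\infty e^{-s}\sqrt{C/s}\,ds=\sqrt{\pi C}.\qquad\square$$

• *Efron's weights*

**Proposition 2.** *Let $u_1,\dots,u_n$ take the values $-1,0,1$ respectively $j,l,k$ times. Put $\sigma^2=\sum_i(u_i-\bar u)^2$ and $T=\sum_i(W_i-1)u_i$, with $W$ as in $(\mathcal E)$. If $l^2\ge4jk$, then $\mathbb E|T|\le\sqrt{2/\pi}\,\sigma$. In all cases,*
$$\mathbb E|T|\le\sqrt{\frac2\pi}\Big(1+\frac1{8n}\Big)\sigma+\frac{\sqrt n}\pi\Big(1-\frac{2l}n\Big)^n\mathbb I_{\,l\text{ odd},\ l<n/2}.$$

**Proof:** Assume that $\sigma>0$. Put $b=(j-k)/n$, $d=1-2l/n$ and $C=n(1+d-2b^2)=2\sigma^2$. With $z=(v+1)/(v-1)$,
$$M(v):=\mathbb Ez^T=\frac{(v^2-2bv+d)^n}{(v-1)^{n+nb}(v+1)^{n-nb}}=1+Cv^{-2}+O(v^{-3}).$$
This real rational function has poles at both $1$ and $-1$, since $T$ takes both signs. A direct computation gives
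$$\frac{M'(v)}{M(v)}=\frac{-2C\,(v-v_0)}{(v^2-2bv+d)(v^2-1)},\qquad v_0=\frac{nb(1-d)}C\in\mathbb R .$$
Thus Lemma 3 applies.

Since $T$ is an integer, $|T|=\pi^{-1}\int_0^\pi(1-\cos uT)/(1-\cos u)\,du$. The substitution $y=\cot(u/2)$ and (6) give $\pi\,\mathbb E|T|=\mathrm{Im}\,F(0)$. On the real axis, $\mathrm{Im}\,F$ is constant on $(-1,1)$ and vanishes outside $[-1,1]$. If the path has a real cluster point, then $\mathrm{Im}\,F$ is positive there by (5). That point therefore lies in $(-1,1)$, and
$$\pi\,\mathbb E|T|=\int_0^{t_*}e^{-s}y(s)\,ds.\tag{7}$$

The second derivative of $r\mapsto\log|v-r|$ is bounded in absolute value by $(\mathrm{Im}\,v)^{-2}$. Linear interpolation thus gives, for $|r|\le1$,
$$\frac{1+r}2\log|v-1|+\frac{1-r}2\log|v+1|-\log|v-r|\le\frac{1-r^2}{2(\mathrm{Im}\,v)^2}.\tag{8}$$

*First case: $l^2\ge4jk$, which is equivalent to $d\le b^2$.* The polynomial $v^2-2bv+d$ is nonnegative at $\pm1$, and $|b|\le1$. Its roots $r_1,r_2$ therefore lie in $[-1,1]$, and $\Omega=\mathbb H$. Adding (8) for $r_1$ and $r_2$ gives $-\log|M(v)|\le C/(\mathrm{Im}\,v)^2$. Hence $y(t)\le\sqrt{C/t}$, and (7) yields $\mathbb E|T|\le\sqrt{C/\pi}=\sqrt{2/\pi}\,\sigma$.

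*Second case: $l^2<4jk$.* Now $l<n/2$ and the roots are $b\pm i\tau$, with $\tau=\sqrt{d-b^2}$. Note that $\tau\le1$ and $C=n(1-b^2+\tau^2)\ge2n\tau^2$. Write the polynomial as $(v-b)^2(1+\tau^2/(v-b)^2)$ and use (8) with $r=b$. For $y=\mathrm{Im}\,v>\tau$, we get
$$-\log|M(v)|\le\frac{n(1-b^2)}{y^2}+\frac{n\tau^2}{y^2-\tau^2}\le\frac C{y^2-\tau^2}.$$
Consequently, for $t>0$,
$$|M(v)|\le e^{-t}\quad\Longrightarrow\quad(\mathrm{Im}\,v)^2\le C/t+\tau^2.\tag{9}$$
It follows that $y(t)\le\sqrt{C/t}\,(1+t/(4n))$, so the integral in (7) is at most $\sqrt{\pi C}\,(1+1/(8n))$. This finishes the proof if the path has a real cluster point.

Otherwise the path tends to $\omega=b+i\tau$ and $t_*=\infty$. By (5),
$$\mathrm{Im}\,F(\omega)=\int_0^\infty e^{-s}y(s)\,ds-\tau .$$
We join $\omega$ to the real axis by a second path. On $(-1,1)$, the function $M$ has the sign $(-1)^l$ of $M(0)$. Its absolute value attains its minimum on this interval at a critical point, which must be $v_0$. Thus $|M(v_0)|\le|M(0)|=d^n$.

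This critical point is simple, so a path $v_2$ with $M(v_2(t))=M(v_0)e^{-t}$ leaves $v_0$ vertically into $\mathbb H$. Continue it as in Lemma 3. It is bounded and cannot return to $v_0$. It has no other real cluster point, because near a real point where $M'\ne0$, the function $M$ is real only on $\mathbb R$. Hence it tends to $\omega$ as $t\to\infty$. With $y_2=\mathrm{Im}\,v_2$, an integration by parts gives
$$\mathrm{Im}\,F(\omega)-\mathrm{Im}\,F(v_0)=M(v_0)\int_0^\infty e^{-s}y_2(s)\,ds-\tau .$$
Therefore
$$\pi\,\mathbb E|T|=\int_0^\infty e^{-s}y(s)\,ds-M(v_0)\int_0^\infty e^{-s}y_2(s)\,ds .$$
If $l$ is even, the last term can be dropped. If $l$ is odd, then $|M|\le d^n\le e^{-2}$ along $v_2$, and $\sigma^2\le n-1$. By (9), $y_2^2\le\sigma^2+\tau^2\le n$, so the last term contributes at most $d^n\sqrt n$. □

## 5 Proofs of Theorems 1 and 2

### 5.1 Proof of Theorem 2

Let $\phi$ be the characteristic function of $U_1$, and let $T=U_1-U_2$. Then $|\phi(u)|^2=\mathbb E\cos uT$. Apply (3), and then Lemma 1 with $\Phi(x)=1-(1-x)_+^{n/2}$:
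$$\mathbb E\Big|\sum_iU_i-a\Big|^p\ge\kappa_p\int(1-|\phi|^n)\,d\nu_p\ge\kappa_p\int\big(1-R(u)_+^{n/2}\big)\,\nu_p(du),$$
where $R(u)=\mathbb E[(4-u^2T^2)/(4+u^2T^2)]$.

Fix $u>0$. Lemma 2, applied to $uU_1/2$, provides a law $Q$ for $U_1$, with relative entropy $H$, such that
$$R(u)\le\frac{e^{-2H}}{1+u^2\,\mathrm{Var}_QU_1}.$$
Under $Q^{\otimes n}$, the mean of $\hat\sigma_n^2$ is $\mathrm{Var}_QU_1$. A change of measure and two applications of Jensen's inequality give
$$\mathbb E(1+u^2\hat\sigma_n^2)^{-n/2}\ge\exp\Big(-nH-\frac n2\,\mathbb E_{Q^{\otimes n}}\log(1+u^2\hat\sigma_n^2)\Big)\ge R(u)_+^{n/2}.$$
The left side is the characteristic function of $g\chi_n\hat\sigma_n$, with the three factors independent. A second use of (3) proves the first inequality of the theorem.

For $p=1$, the constant is $\sqrt{2/\pi}\,\mathbb E\chi_n=C_n$. The sequence $a_n=(\mathbb E\chi_n)^2/(n-1/2)$ tends to $1$ and satisfies
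$$\frac{a_{n+2}}{a_n}=\frac{(n+1)^2(n-1/2)}{n^2(n+3/2)}<1 .$$
Hence $a_n\ge1$, which completes the proof of (2). □

### 5.2 Proof of Theorem 1 and Corollary 1

• *Reduction to one cell*

Put $U_{k,i}=(2Y_i-1)\mathbb I_{X_i\in A_k}$. If $t$ takes the value $t_k$ on $A_k$, then
$$\mathbb I_{t(X_i)\ne Y_i}=\frac12-\frac12\sum_k(2t_k-1)U_{k,i}.$$
The $t_k$ can be optimized separately. Since the weights are centered,
$$\mathbb E[\mathrm{pen}_{id}(S)]=\frac1{2n}\sum_k\mathbb E\Big|\sum_i(U_{k,i}-\mathbb EU_{k,i})\Big|,\qquad\mathbb E[\mathrm{pen}_Z(S)]=\frac1{2n}\sum_k\mathbb E\Big|\sum_iZ_iU_{k,i}\Big|.$$
Fix a cell and drop the index $k$. Let $x_i=U_i-\bar U$ and $\sigma=\|x\|_2=\sqrt{n-1}\,\hat\sigma_n$. By (2),
$$\mathbb E\Big|\sum_i(U_i-\mathbb EU_i)\Big|\ge\sqrt{\frac{n-1/2}{n-1}}\,\sqrt{\frac2\pi}\;\mathbb E\sigma.\tag{10}$$
In all three schemes $\sum_iZ_i=0$, so $\sum_iZ_iU_i=\sum_iZ_ix_i$.

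• *Gaussian and Gamma weights*

We work conditionally on the data. In the case $(\mathcal G)$, $\mathbb E|\sum_iZ_ix_i|=\sqrt{2/\pi}\,\sigma$. In the case $(\Gamma_\alpha)$, the variable $\bar V$ has mean $\alpha$ and is independent of $(V_i/\bar V)_i$. By Proposition 1,
$$\mathbb E\Big|\sum_iZ_ix_i\Big|=\alpha^{-1/2}\,\mathbb E\Big|\sum_iV_ix_i\Big|\le\sqrt{2/\pi}\,\sigma .$$
With (10), this proves the first part of Theorem 1.

These arguments apply to arbitrary real $U_i$, so they also prove the first part of Corollary 1. For the second part, an affine change reduces $U_1$ to the values $0$ and $1$, and Proposition 2 applies with $j=0$.

• *Efron's weights*

Let $q\le1/2$ be the probability of the cell. The number $l$ of zeros among the $U_i$ is binomial with parameters $(n,1-q)$. We have $\sigma^2\ge l(n-l)/n$ and $l(n-l)/n\le n/4$. Hence $\sigma\ge2l(n-l)n^{-3/2}$, and
$$\mathbb E\sigma\ge2(n-1)\,q(1-q)/\sqrt n .$$
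For $1\le r<n/2$,
$$\mathbb P[l=r]=\binom nr\big(q(1-q)\big)^rq^{n-2r}\le4q(1-q)\,2^{-n}\binom nr .$$
The mean of the last term in Proposition 2 is therefore at most $\sqrt{2/\pi}\,\mathbb E\sigma/(8n)$, provided that
$$h_n:=\frac{n^2\,2^{-n}}{n-1}\sum_{r\text{ odd},\ r<n/2}\binom nr\Big(1-\frac{2r}n\Big)^n\le\frac{\sqrt{2\pi}}{16}=0.156\ldots$$
We have $h_2=0$, $h_3=1/16$ and $h_4=1/12$. For $n\ge5$,
$$h_n\le\frac{n^2\,2^{-n}}{n-1}\sinh(ne^{-2}).$$
This bound is below $0.143$ at $n=5$. It decreases afterwards, since the ratio of consecutive terms is at most $\frac12\cdot\frac65\cdot\sinh(6e^{-2})/\sinh(5e^{-2})<1$. Thus
$$\mathbb E\Big|\sum_iZ_iU_i\Big|\le\sqrt{\frac2\pi}\Big(1+\frac1{4n}\Big)\mathbb E\sigma,$$
and (10) gives the second part of Theorem 1. Its factor is below $1$ because $(1+1/(4n))^2<1+1/(2n-2)$. □

## 6 Conclusion

On partition models, the downward bias seen by Fromont is a theorem. It holds at every sample size and has no remainder term. The Gamma penalty obeys the same inequality once its variance is matched. Both facts come from Theorem 2, which holds for all real distributions.

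Two questions remain open. For Efron's weights, we have proved the inequality of Corollary 1 only for two-valued variables and for variables in $\{-1,0,1\}$ that vanish with probability at least $1/2$. We conjecture that it holds for every integrable law, which would remove the condition on the cells from Theorem 1. We also do not know the sign of the bias for Fromont's irregular collection, where the supremum runs over all interval partitions with a given number of pieces.

## Appendix: Proof of Lemma 2

Let $R$ denote the left side of the inequality. If $R\le0$, take for $Q$ the law $\mu$ conditioned on a bounded interval. If $\mu$ is a point mass, take $Q=\mu$. We exclude these two cases from now on.

• *Choice of $Q$*

For $a\in\mathbb R$ and $0\le\eta\le4$, put
$$J(a,\eta)=G(\eta)\,\mathbb E\frac1{1+\eta(U-a)^2},\qquad G(\eta)=\eta^{1/4}\Big(\frac{4-\eta}3\Big)^{3/4}.$$
This continuous function vanishes for $\eta\in\{0,4\}$ and tends to $0$, uniformly in $\eta$, as $|a|\to\infty$. It therefore attains its maximum at an interior point. After a translation, this point is $(0,\eta)$.

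Let $dQ/d\mu$ be proportional to $(1+\eta U^2)^{-2}$. Then $Q$ has four moments. With $m=\mathbb E_QU^2>0$, the first order conditions read
$$\mathbb E_QU=0,\qquad\frac{1-\eta}{\eta(4-\eta)}=\frac m{1+\eta m}.$$
The second one gives $\eta=1/(1+3m)$. Introduce
$$c=\frac1{1+4m},\qquad\rho=cm=\frac{1-c}4,\qquad T=\sqrt c\,U,\qquad D=T^2-\rho,$$
$$w=\mathbb E_QD^2,\qquad\theta=\mathbb E_Q[TD],\qquad\delta=\rho w-\theta^2 .$$
Under $Q$, the variables $T$ and $D$ are centered, $\mathbb E_QT^2=\rho$ and $\mathbb E_Q[T^2D]=w$. The Cauchy–Schwarz inequality gives $0\le\delta\le\rho w$.

Since $1+D=(1-\rho)(1+\eta U^2)$, we have
$$\frac{d\mu}{dQ}=\frac{(1+D)^2}{1+w},\qquad H=\log(1+w)-2\,\mathbb E_Q\log(1+D).$$
So we have to prove that
$$A\le c\Lambda,\qquad\text{where }A=(1+w)^2R\text{ and }\Lambda=\exp\big(4\,\mathbb E_Q\log(1+D)\big).$$

• *Two upper bounds for $A$*

First, $(1+R)/2=\mathbb EJ(U',1)\le J(0,\eta)$. Here $G(\eta)=c^{1/4}/(1-\rho)$ and $\mathbb E(1+\eta U^2)^{-1}=(1-\rho)/(1+w)$. Hence
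$$1+w+\frac A{1+w}\le2c^{1/4}.\tag{11}$$

Next, let $(T',D')$ be an independent copy of $(T,D)$ under $Q$, and let $\Delta=T-T'$. Then
$$\mathbb E_Q\big[\Delta^2(1+D)(1+D')\big]=2(\rho+w-\theta^2),\qquad\mathbb E_Q\big[\Delta^2(c+\Delta^2)\big]=2(\rho+w).$$
By the Cauchy–Schwarz inequality,
$$(1+w)^2-A=2\,\mathbb E_Q\Big[\frac{\Delta^2(1+D)^2(1+D')^2}{c+\Delta^2}\Big]\ge\frac{4(\rho+w-\rho w+\delta)^2}{\rho+w}.$$
Expand the square, drop $\delta^2$, and use $\rho w/(\rho+w)\le1/4$. This gives
$$A\le c(1-2w)+w^2\,\frac{c(1-c)+4w}{1-c+4w}-6\delta.\tag{12}$$

• *A lower bound for $\Lambda$*

Since $D$ is centered,
$$-\mathbb E_Q\log(1+D)=\int_0^1s\,\mathbb E_Q\frac{D^2}{1+sD}\,ds .$$
Fix $s\in(0,1]$. For every random variable $N$,
$$(1-s\rho)\frac{D^2}{1+sD}=D^2-s\frac{(TD)^2}{1+sD}\le D^2-s\big(2NTD-N^2(1+sD)\big).$$
Put $q=w-s\theta^2\ge0$ and $\lambda=q/(\rho+sq)$, and take $N=\theta(1-s\lambda)+\lambda T$. The last bracket then has mean $\theta^2+q^2/(\rho+sq)$, so that
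$$(1-s\rho)\,\mathbb E_Q\frac{D^2}{1+sD}\le\frac{\rho q}{\rho+sq}.$$
Let $k=(1-\rho)/\rho$ and $\tilde w=w+\delta/(1-\rho)$. Since $q/(1-s\rho)=w+s\delta/(1-s\rho)\le\tilde w$ and $(1-s\rho)/\rho\ge k$, we obtain
$$\mathbb E_Q\frac{D^2}{1+sD}\le\frac{\tilde w}{1+sk\tilde w}.$$
Integrating in $s$ and using $\log(1+x)\ge2x/(2+x)$ for $x\ge0$, we get
$$\Lambda\ge\exp\Big(-\frac{4\tilde w}{2+k\tilde w}\Big).\tag{13}$$

• *Comparison of the bounds*

Suppose, for a contradiction, that $A>c\Lambda$. Put $z=c^{1/4}$. Since $A>0$, (11) and the arithmetic-geometric mean inequality give
$$0\le w<2z-1\le\tfrac{27}{16}z^4\le1.7c .$$
In particular, $z>1/2$. As $\tilde w\le w/(1-\rho)$,
$$\frac{4\tilde w}{2+k\tilde w}\le\frac{4\rho w}{(1-\rho)(2\rho+w)}\le\frac{13.6\,c(1-c)}{(3+c)(1+2.4c)}\le0.51 .$$
The last step amounts to $14.824c^2-9.418c+1.53\ge0$, and this quadratic has a negative discriminant. By (13), $\Lambda\ge e^{-0.51}>0.6$, so $A>0.6z^4$.

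Returning to (11) and using $1+w<2z$, we find
$$w<2z-1-0.3z^3\le1.5z^4-0.04=:w^*.$$
To check the second inequality, note that the convex function $1.5z^4+0.3z^3-2z+0.96$ exceeds $0.01$ at $z=0.65$, where its slope is $0.028$. Its tangent at this point is therefore positive for all $z\ge1/2$.

Now apply the bound $e^{-x}\ge(2-x)/(2+x)$ in (13):
$$\Lambda\ge1-\frac{4\tilde w}{2+(k+2)\tilde w}.$$
The right side is $2$-Lipschitz in $\tilde w$. Also $\tilde w-w\le4\delta/3$ and $k+2=(5-c)/(1-c)$. Therefore
$$c\Lambda\ge c(1-2w)+w^2\,\frac{2c(5-c)}{2(1-c)+(5-c)w}-\frac83\delta.\tag{14}$$

Compare (12) and (14). After clearing denominators, we see that $A\le c\Lambda$ as soon as
$$\Pi(w):=8c(1-c)+(43c-8-2c^2-c^3)\,w-4(5-c)\,w^2\ge0 .$$
The function $\Pi$ is concave and $\Pi(0)\ge0$. At $w^*=1.5c-0.04$,
$$\Pi(w^*)=(0.288-3.3136c+11.1c^2)+(6.04c^3-1.5c^4).$$
The first bracket has a negative discriminant, and the second is positive for $0<c<1$. Thus $\Pi\ge0$ on $[0,w^*]$, which contradicts $A>c\Lambda$. □

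## References

Arlot, S. (2007). *Rééchantillonnage et sélection de modèles*. Ph.D. thesis, Université Paris XI.

Arlot, S. (2009). Model selection by resampling penalization. *Electron. J. Stat.*, *3*, 557–624.

Bartlett, P., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Mach. Learn.*, *48*, 85–113.

Boole, G. (1857). On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc. London*, *147*, 745–803.

Buja, A., Logan, B., Reeds, J., & Shepp, L. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Stat.*, *22*, 406–438.

Chernozhukov, V., Chetverikov, D., Kato, K., & Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fromont, M. (2007). Model selection by bootstrap penalization for classification. *Mach. Learn.*, *66*, 165–207.

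Giné, E., & Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.*, *18*, 851–869.

Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.*, *70*, 231–283.

Han, Q., & Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Stat.*, *47*, 2286–2319.

Hesterberg, T. (2015). What teachers should know about the bootstrap: Resampling in the undergraduate statistics curriculum. *Amer. Statist.*, *69*, 371–386.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Trans. Inf. Theory*, *47*, 1902–1914.

Kwaśnicki, M. (2019). Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.*, *24*.

Lopes, M., & Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

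Maillard, G., & Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Marcinkiewicz, J., & Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.*, *29*, 60–90.

Mattner, L. (2003). Mean absolute deviations of sample means and minimally concentrated binomials. *Ann. Probab.*, *31*, 914–925.

Nazarov, F., & Podkorytov, A. (2000). Ball, Haagerup, and distribution functions. In *Complex analysis, operators, and related topics* (pp. 247–267). Basel: Birkhäuser.

Præstgaard, J., & Wellner, J. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.*, *21*, 2053–2086.

Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Math.*, *58*, 197–208.

Tang, C. (2024). Simplex slicing: An asymptotically-sharp lower bound. *Adv. Math.*, *451*.
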